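# Critical Values for Quantile Regression: Universal Bounds and the Limits of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based confidence sets and local bandwidth selection in quantile regression need critical values for the quasi likelihood ratio. Spokoiny, Wang and Härdle simulate them under asymmetric Laplace errors and argue that the error law hardly matters. We study how far this is true for a fit with $p$ parameters and $n$ observations.

First, among independent log-concave errors whose density at the $\tau$-quantile is at least $\tau(1-\tau)/\sigma$, the Laplace law is exactly least favourable. The likelihood ratio is then stochastically smaller than $\sigma\chi^2_{2p}/2$. This bound is sharp and holds for every design, every sample size and all weights in $[0,1]$.

Second, consider i.i.d. log-concave errors whose density is differentiable at the quantile and not exponential on either side. If the leverages are $O(p/n)$, the scale-matched Laplace calibration is asymptotically exact if and only if $p=o(\sqrt n)$.

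Third, consider centred Gaussian regressors and i.i.d. errors with an $s$-smooth density, $s\ge1/2$, and hazard rates bounded below. For $p=\lfloor n^\gamma\rfloor$ we construct a data-driven critical value that is consistent whenever $\gamma<s/(s+1)$. No method is uniformly consistent when $s/(s+1)<\gamma<1$.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is maximum likelihood estimation under asymmetric Laplace errors. The corresponding quasi likelihood ratio, called the *excess*, is used to build confidence sets and to compare fits. For a fixed number $p$ of parameters, the rescaled excess is asymptotically $\chi^2_p$; see Koenker and Bassett (1982) and Koenker and Machado (1999). In local fitting the effective sample size may be small relative to $p$, and this limit is unreliable.

Spokoiny, Wang and Härdle (2013), SWH below, select a local bandwidth with such statistics. Following the propagation approach of Spokoiny and Vial (2009), they simulate the critical values from an artificial model with Laplace errors. Their oracle bound, however, presumes simulation from the true error law. The use of a proxy is supported by numerical tables and by the quadratic approximation of Spokoiny (2012), which needs conditions on the design and a large local sample.

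This paper asks whether the Laplace proxy is safe, when it is accurate, and how far any calibration can go.

*Safety.* Suppose the errors are log-concave and an upper bound on their scale is known. Theorem 1 shows that Laplace critical values for the excess are then valid in every design and cannot be lowered. A universal critical value is obtained by doubling the degrees of freedom in Wilks' theorem. This yields explicit critical values for the SWH procedure, with no condition on the design or the local sample size.

*Accuracy.* The Laplace density has a corner at the quantile. Theorem 2 shows that this matters for log-concave laws such as the normal or the logistic. In every design, the actual level of the calibration tends to zero once $p^2/n\to\infty$. If the leverages are $O(p/n)$, the calibration is asymptotically exact precisely when $p^2/n\to0$.

*Limits.* A better proxy can be estimated from the data. Theorem 3 treats centred Gaussian regressors and $s$-smooth error densities, $s\ge1/2$, with hazard rates bounded below. It identifies $s/(s+1)$ as the critical exponent of the dimension. One procedure works below this exponent for all $s$. Above it, every method fails, including every form of bootstrap.

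Earlier work on growing dimension concerns particular approximations.

- Wilks expansions for the check loss appear in Spokoiny (2012) and Fan and Zhou (2016).
- Spokoiny and Zhilova (2015) justify the multiplier bootstrap for the excess when $p^3/n$ is small.
- Andresen and Spokoiny (2014) study critical dimensions for profile likelihoods.
- In smooth models the chi-square approximation typically reaches $p=o(n^{2/3})$; see Portnoy (1988) and Chardon, Pathak and Zhivotovskiy (2026). For tests on Gaussian means, a Bartlett correction reaches $o(n^{4/5})$ (He, Meng, Zeng and Xu, 2021).
- El Karoui and Purdom (2018) document the failure of standard bootstraps when $p$ is proportional to $n$, and propose to deconvolve the residuals. Our procedure uses their idea.

The exponent in Theorem 3 exceeds $2/3$ for $s>2$ and tends to one as $s$ grows. We know of no earlier lower bound that covers all calibrations of the excess.

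Several tools are borrowed. The dual variables are the regression rank scores of Gutenbrunner and Jurečková (1992). The volume argument in Theorem 1 is familiar for log-concave densities (Klartag and Milman, 2005; Fradelizi, Madiman and Wang, 2016). Its closest relative is the bound of Dyer, Frieze and McDiarmid (1986) on the mean value of a linear program with random costs. Our leave-one-out arguments are in the spirit of El Karoui et al. (2013). Counting interpolated points to control the influence of one observation is also used by Gibbs, Cherian and Candès (2025). The lower bound uses moment matching against $|u|$, as in Lepski, Nemirovski and Spokoiny (1999).

Section 2 describes the model and the calibrations. Section 3 treats the Laplace proxy, and Section 4 the critical dimension. All proofs are in the Appendix.

## 2 Calibration procedures

### 2.1 The model and the excess

Fix $\tau\in(0,1)$ and put $\bar\tau=\min(\tau,1-\tau)$. Define $\psi(u)=\tau-\mathbb 1(u<0)$ and $\rho(u)=u\psi(u)$. We observe
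$$Y_i=x_i^\top\theta^*+\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad i=1,\dots,n,$$
where the errors are independent with $\tau$-quantile zero. In local polynomial fitting, $x_i$ is the vector of monomials at the $i$th design point.

For weights $W=(w_i)\in[0,1]^n$, the loss and the excess are
$$V(W,\theta)=\sum_iw_i\rho(Y_i-x_i^\top\theta),\qquad \mathcal L(W,\varepsilon)=V(W,\theta^*)-\min_\theta V(W,\theta).$$
The excess does not depend on $\theta^*$. We omit $W$ when all weights equal one. The confidence set
$$\{\theta:\ V(W,\theta)-\min V(W,\cdot)\le\mathfrak z\}\tag{1}$$
covers $\theta^*$ exactly when $\mathcal L(W,\varepsilon)\le\mathfrak z$.

### 2.2 The Laplace proxy

Let $\eta_1,\dots,\eta_n$ be i.i.d. with the asymmetric Laplace density $\tau(1-\tau)e^{-\rho(u)}$. The Laplace calibration takes for $\mathfrak z$ the $(1-\alpha)$-quantile of $\sigma\mathcal L(W,\eta)$. The scale $\sigma$ cannot be omitted, because the excess is homogeneous of degree one in the errors.

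We use three conditions on an error law $F$ with density $f$.

**A.1($\sigma$).** For all $u\ge0$,
$$P(\varepsilon>u)\le(1-\tau)e^{-\tau u/\sigma},\qquad P(\varepsilon<-u)\le\tau e^{-(1-\tau)u/\sigma}.$$

**A.2($A$).** $F(0)=\tau$ and $f\le A$. For all $u>0$, $1-F(u)\le Af(u)$ and $F(-u)\le Af(-u)$.

**A.3.** The density $f$ is log-concave, $F(0)=\tau$ and $f(0)=\tau(1-\tau)$. It is differentiable at zero, with $-\tau<f'(0)/f(0)<1-\tau$.

Log-concave laws have monotone hazard rates. Hence A.1($\sigma$) holds for every log-concave law with $F(0)=\tau$ and $f(0)\ge\tau(1-\tau)/\sigma$. Likewise A.2($A$) implies A.1($A$).

The strict inequalities in A.3 exclude only densities that are exactly exponential on one side of zero. The normal, logistic and uniform laws satisfy A.3 after shifting and scaling.

### 2.3 A data-driven proxy

Suppose that the $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ invertible, independent of i.i.d. errors with law $F$. The distribution function $\Pi_F$ of $\mathcal L$ then depends only on $(n,p,F)$, and it can be simulated for any given $F$.

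Fix a smooth even function $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Let $\mathcal K_\lambda$ be the kernel with Fourier transform $\chi(\omega)e^{\lambda\omega^2/2}$. Put
$$m=\lfloor n/2\rfloor,\qquad b=\sqrt{p/n}\,\log^2n .$$

- Compute the least squares estimator $\check\theta$ and the residual sum of squares RSS from the first $m$ observations. Set $\hat v=p\,\mathrm{RSS}/(m-p)^2$.
- From the remaining observations compute the deconvolution estimator (Stefanski and Carroll, 1990)
$$\hat f(u)=\frac1{(n-m)b}\sum_{j>m}\mathcal K_{\hat v/b^2}\Big(\frac{u-Y_j+x_j^\top\check\theta}{b}\Big).$$
- Let $\hat G$ have density $\hat f$ on $[-b,b]$ and density $c_\pm e^{-(|u|-b)}$ for $\pm u>b$. Choose $c_\pm$ so that the negative and positive half-lines have masses $\tau$ and $1-\tau$. If the result is not a density, use the Laplace law instead.
- Take for $\hat{\mathfrak z}$ the $(1-\alpha)$-quantile of $\Pi_{\hat G}$.

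The procedure uses neither $\Sigma$ nor the smoothness of $f$.

## 3 Finite sample theory

### 3.1 Universal critical values

Let $\Gamma_p$ be a Gamma variable with shape $p$ and scale one, so that $2\Gamma_p\sim\chi^2_{2p}$. The symbol $\le_{st}$ denotes stochastic order.

**Theorem 1.** *Let the errors be independent, not necessarily identically distributed, and satisfy A.1($\sigma$). For every $n$, every deterministic design in $\mathbb R^p$ and every $W\in[0,1]^n$,*
$$\mathcal L(W,\varepsilon)\ \le_{st}\ \sigma\,\mathcal L(W,\eta)\ \le_{st}\ \sigma\,\Gamma_p .$$
*The first relation is an equality for $\varepsilon=\sigma\eta$. The second is an equality when $n=p$, the design is invertible and all weights equal one.*

The Laplace law is itself log-concave. So in each design the Laplace calibration is the smallest critical value that is valid for all log-concave errors with $f(0)\ge\tau(1-\tau)/\sigma$.

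### 3.2 Propagation and the "oracle" property

Let $0\le W^{(1)}\le\dots\le W^{(K)}\le1$ be nonzero weight vectors, ordered coordinatewise. Let $\tilde\theta_k$ minimize $V(W^{(k)},\cdot)$. SWH use the statistics
$$T_{jk}=V(W^{(j)},\tilde\theta_k)-V(W^{(j)},\tilde\theta_j),\qquad j<k.$$
Index $1$ is accepted. Index $k$ is accepted if $k-1$ was accepted and $T_{jk}\le\mathfrak z$ for all $j<k$. The final estimator $\hat\theta$ is the last accepted one.

**Corollary 1.** *(i) Let $Y_i=q_i+\varepsilon_i$, with arbitrary constants $q_i$ and independent errors satisfying A.1($\sigma$). Define $\mathfrak z$ by $P(2\sigma\Gamma_p>\mathfrak z)=\alpha/K^2$.*

*Fix $k^*$ and $\theta^*$, and consider the observations with $w_i^{(k^*)}>0$. Let $\Delta$ be the Kullback–Leibler divergence of their law from the law they would have if $q_i=x_i^\top\theta^*$. Then*
$$P\big\{V(W^{(k^*)},\hat\theta)-V(W^{(k^*)},\tilde\theta_{k^*})>\mathfrak z\big\}\le\min\Big\{\alpha+\sqrt{\Delta/2},\ \frac{\Delta+\log2}{\log(1/\alpha)}\Big\}.$$

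*(ii) Consider the constant model $x_i\equiv1$, with smallest minimizers as estimators. Let the errors be i.i.d. log-concave with $f(0)\ge\tau(1-\tau)/\sigma$. Then there is a coupling under which every $T_{jk}$ is at most its value for the errors $\sigma\eta$.*

The quantity $\Delta$ is the modeling bias of SWH. Part (ii) says that, for local constant fitting, the false alarm probabilities simulated under the Laplace law are upper bounds on the true ones.

### 3.3 Accuracy of the Laplace proxy

From now on all weights equal one. Let the design matrix $X$ have rank $p$, and let $H$ be the orthogonal projection onto its column space $\mathcal X$. The leverages are $h_i=H_{ii}$, and $h=\max_ih_i$.

**Theorem 2.** *Let the design be deterministic and the errors i.i.d. with a law satisfying A.3. Let $d_n$ be the Kolmogorov distance between the laws of $\m…12290 tokens truncated…$M(V)\ge0$, and by convexity $E\Phi_V(\lambda'g)\le(\lambda'/\lambda)M(V)$ for $0\le\lambda'\le\lambda$. Now let $V$ be the loss of the full sample.

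*Step 1: bounding $M(V)$.* Add $k$ independent observations. Let $\theta^+$ be the minimal-norm minimizer of the enlarged loss on $\mathbb B$. The enlarged design has expected squared operator norm $O(n)$. By exchangeability, $E(x_j^\top\theta^+)^2\le Cr^2$ for every $j$.

With probability at least $(\bar\tau/2)^k$, all new errors exceed $r_0$. This event is independent of $V$ and of the new regressors. Suppose it occurs, and that $|x_j^\top\theta^+|\le yr<r_0$ for all new $j$. Then the new loss terms are linear near $\theta^+$. So $\theta^+$ is a local, hence global, maximizer on $\mathbb B$ of $\tau\sum_{j>n}x_j^\top\theta-V(\theta)$, and
$$\Phi_V\Big(\tau\sum_{j>n}x_j\Big)\le kyr.$$
The argument on the left has the law of $\lambda g$. Thus $P\{\Phi_V(\lambda g)>kyr\}\le C/y^2$. Given $V$, the variance of $\Phi_V(\lambda g)$ is at most $\lambda^2r^2$. Therefore
$$P\{M(V)>(ky+2\lambda)r\}\le C/y^2.\tag{8}$$

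*Step 2: removing an observation.* Let $V_-$ be the loss without observation 1, shifted by a constant so that $|V-V_-|\le|x_1^\top\theta|$. Put $M_-=M(V_-)$. Let $\theta_-$ minimize $V_-$ on $\mathbb B$, and let $\theta_g$ attain the maximum in $\Phi_{V_-}(\lambda g)$. All these are independent of $x_1$.

By Gaussian concentration, the following hold outside an event of probability $Ce^{-y^2/2}$:
$$\Phi_{V_-}(\pm x_1)\le\tfrac12M_-+yr,\qquad\Phi_{V_-}(\pm2x_1)\le M_-+2yr,$$
$$E_g|x_1^\top\theta_g|\le(y+1)r,\qquad|x_1^\top\theta_-|\le yr.$$
We have $\min V\ge\min V_--\max_\pm\Phi_{V_-}(\pm x_1)$. Inserting $\theta_g$ in the definition of $M(V)$ gives
$$M(V)\ge M_--E_g|x_1^\top\theta_g|-\max_\pm\Phi_{V_-}(\pm x_1)\ge\tfrac12M_--(2y+1)r.$$

*Step 3: the fitted value.* Let $\tilde\theta$ minimize $V$ on $\mathbb B$. Then $V_-(\tilde\theta)-V_-(\theta_-)\le|x_1^\top\tilde\theta|+|x_1^\top\theta_-|$. Hence
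$$|x_1^\top\tilde\theta|\le\max_\pm\Phi_{V_-}(\pm2x_1)+|x_1^\top\theta_-|\le2M(V)+(7y+2)r.$$
Take $y=c\log n$ with $c$ small, apply this to every observation, and use (8). With probability tending to one, all fitted values are at most $r\log n=b$ in absolute value. By Lemma 3, the global minimizers lie in $\mathbb B$ with probability tending to one. ∎

### 5.7 Stability of the law of the excess

**Lemma 5.** *For the Gaussian design and i.i.d. errors satisfying A.2($A$), for all $z,\delta\ge0$,*
$$P\{z\le\mathcal L\le(1+\delta)z\}\le C(\delta\sqrt p+p/n).$$

*Proof.* Almost surely $X^\top\psi\ne0$ and no error vanishes, so $\mathcal L>0$. We may therefore take $z>0$.

For a small $c_1>0$, at most $n\bar\tau^2/4$ errors lie in $[-c_1,c_1]$, except with probability $C/n$. Fix such an error vector and put $c_0=c_1\bar\tau^2/4$. If $\mathcal L\le c_0n$, then (2) gives
$$\sum_iy_i\le n\bar\tau^2/4+\mathcal L/c_1\le\|\psi\|^2/2.$$
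Hence $\beta=a^\top\psi/\|\psi\|^2\ge1/2$.

Write $X=\psi\zeta^\top/\|\psi\|+X_\perp$, where $\zeta\sim N(0,I_p)$ is independent of $X_\perp$ and $X_\perp^\top\psi=0$. Fix $X_\perp$ and the direction of $\zeta$, and regard $\mathcal L$ as a function of $\varrho=\|\zeta\|$.

Let $a$ be optimal at $\varrho$, with $\mathcal L(\varrho)\le c_0n$. The constraint $X^\top a=0$ reads $\beta\|\psi\|\zeta+X_\perp^\top a=0$. For $\varrho'<\varrho$ put $\mu=\beta(\varrho/\varrho'-1)$. Then $(a+\mu\psi)/(1+\mu)$ is feasible at $\varrho'$, and its cost in (2) is $\mathcal L(\varrho)/(1+\mu)$. Thus
$$\mathcal L(\varrho)\ge\{1+\tfrac12(\varrho/\varrho'-1)\}\,\mathcal L(\varrho').$$

So the values of $\log\varrho$ with $z\le\mathcal L(\varrho)\le\min\{(1+\delta)z,c_0n\}$ lie in an interval of length $2\delta$. The density of $\log\varrho$ is at most $C\sqrt p$. Finally, $P(\mathcal L>c_0n)\le Cp/n$ by Lemma 2. ∎

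**Proposition 2.** *Let $b\to0$ and $\delta_n\sqrt p\to0$. Then $\sup_z|\Pi_F(z)-\Pi_G(z)|\to0$, uniformly over pairs $F,G$ that satisfy A.2($A$) and whose densities differ by at most $\delta_n$ on $[-b,b]$.*

*Proof.* Use the same design for both laws and the quantile coupling $(\varepsilon_i,\varepsilon_i')$. If $|\varepsilon_i|\le b$, then
$$|G(\varepsilon_i')-G(\varepsilon_i)|=|F(\varepsilon_i)-G(\varepsilon_i)|\le\delta_n|\varepsilon_i|.$$
The density of $G$ is bounded below on $[-r_0,r_0]$, so $|\varepsilon_i'-\varepsilon_i|\le C\delta_n|\varepsilon_i|$.

By Lemmas 1 and 4, with probability tending to one only such indices have $y_i>0$. Then (3) gives $\mathcal L(\varepsilon')\le(1+C\delta_n)\mathcal L(\varepsilon)$. The same holds with the roles exchanged. Lemma 5 completes the proof. ∎

### 5.8 Proof of Theorem 3(i)

The procedure is invariant, so take $\Sigma=I$ and $\theta^*=0$. The growth condition says that $\sqrt p\,b^s\to0$. In particular $b\to0$.

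Put $v=\|\check\theta\|^2$. By rotation invariance of the design, the law of $v/\mathrm{RSS}$ does not depend on the error vector. For standard normal errors, $\mathrm{RSS}\sim\chi^2_{m-p}$ and $v$ has the law of a ratio $\chi^2_p/\chi^2_{m-p+1}$ of independent variables. Hence $v/\hat v=1+O_P(p^{-1/2})$.

Since $\mathrm{RSS}\le\sum_{i\le m}\varepsilon_i^2$, also $\hat v=O_P(p/n)$. Consequently
$$\hat v/b^2=o_P(1),\qquad\lambda:=(\hat v-v)/b^2=o_P(p^{-1/2}).$$

Condition on the first half of the sample. The remaining residuals are i.i.d. with law $F*N(0,v)$, whose density is at most $A$. The conditional mean of $\hat f$ is therefore $f*b^{-1}\mathcal K_\lambda(\cdot/b)$.

All moments of $\mathcal K_0$ of positive order vanish, and $\|\mathcal K_\lambda-\mathcal K_0\|_1\le C|\lambda|$ for $|\lambda|\le1$. So the bias is at most $C(b^s+|\lambda|)$, uniformly in $u$.

When $\hat v\le b^2$, the conditional variances of $\hat f(u)$ and $b\hat f'(u)$ are at most $C/(nb)$. Integrating the derivative shows that the centred part has supremum $O_P\{(nb)^{-1/2}\}$ on $[-b,b]$. Since $nb/p\to\infty$,
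$$\sup_{|u|\le b}|\hat f(u)-f(u)|=o_P(p^{-1/2}),$$
uniformly over $\mathcal F_s(A)$.

With probability tending to one, $\hat G$ therefore satisfies A.2($A'$) for a fixed $A'$. Proposition 2 gives $\sup_z|\Pi_{\hat G}(z)-\Pi_F(z)|\to0$ in probability. By Lemma 5 the atoms of $\Pi_{\hat G}$ vanish, so $\Pi_{\hat G}(\hat{\mathfrak z})\to1-\alpha$. The claim follows. ∎

### 5.9 Proof of Theorem 3(ii)

*Step 1: two error laws.* Define $\kappa>0$ by $2(s+3)\kappa=\gamma(s+1)-s$. Put
$$r=\sqrt{p/n},\qquad\delta=n^{-\kappa}r.$$
Fix an even integer $k\ge5/\kappa$. Take an even smooth function $\phi$ supported in $[-1,1]$ with $\phi^{(k-2)}(0)\ne0$. Set $\varphi=\phi^{(k)}$, scaled so that it and its derivatives up to order $\lceil s\rceil$ are bounded by $1/2$.

Let $F$ be the standard logistic law, shifted to have $\tau$-quantile zero. Let $G$ have density
$$g(u)=f(u)+\delta^s\varphi(u/\delta).$$
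The function $\varphi$ is even with integral zero, so $G(0)=\tau$. For large $n$ both laws lie in $\mathcal F_s(A_0)$, with $A_0$ depending only on $s$ and $\tau$. Since $\int\rho\varphi=\phi^{(k-2)}(0)$,
$$n\,|E_G\rho(\varepsilon)-E_F\rho(\varepsilon)|=cn\delta^{s+2}\ge c'n^\kappa\sqrt p.\tag{9}$$

Let $\theta$ be uniform on the ball of radius $r$. Write $P_F$ and $P_G$ for the resulting mixture laws of the data. We show that
$$\mathrm{TV}(P_F,P_G)\le Cn^{-3}.\tag{10}$$

*Step 2: the posterior is spread out.* Consider at most $n$ observations, each with error law $F$ or $G$. The logistic density satisfies $e^{-|y|}\le f(u-y)/f(u)\le e^{|y|}$. So for $q\in\{f,g\}$,
$$\int\frac{q(u-y)^2}{f(u)}\,du\le1+C(y^2+\delta^{2s+1})e^{2|y|}.$$
Since $s\ge1/2$, we have $\delta^{2s+1}\le r^2$. Averaging over $y=x_i^\top\theta$ gives at most $1+Cr^2$.

Take as reference the law under which $\theta$ has its prior, and the data are generated independently of it, with parameter zero and errors $F$. The likelihood ratio has second moment at most $e^{Cp}$.

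Let $\theta'$ be any randomized estimator. Under the reference law, $\|\theta'-\theta\|\le c_1r$ has probability at most $c_1^p$. For a small constant $c_1$, the Cauchy–Schwarz inequality gives
$$P(\|\theta'-\theta\|\le c_1r)\le e^{-p}.\tag{11}$$
In particular, (11) holds when $\theta$ and $\theta'$ are two independent draws from the posterior.

*Step 3: replacing one error at a time.* Change the law of $\varepsilon_i$ from $F$ to $G$, leaving the others fixed. Let $\pi$ be the conditional law of $x_i^\top\theta$ given $x_i$ and the other observations. It is the same before and after the change. So the change in total variation is $\frac12E\|(g-f)*\pi\|_1$.

The vector $x_i$ is standard normal and independent of the posterior given the other observations. By (11), the Fourier transform of $\pi$ satisfies
$$E|\hat\pi(\omega)|^2=Ee^{-\omega^2\|\theta-\theta'\|^2/2}\le e^{-c_1^2r^2\omega^2/2}+e^{-p}.$$
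The Fourier transform of $g-f$ is bounded by $C\delta|\delta\omega|^k$. Plancherel's identity gives
$$E\|(g-f)*\pi\|_2^2\le C(\delta/r)^{2k}+Ce^{-p}\le Cn^{-10}.$$
The convolution is supported in an interval of length at most $2\|x_i\|+2$. So its expected $L_1$ norm is at most $Cn^{-4}$. Summing over $i$ proves (10).

*Step 4: the excesses are separated.* Let $V_{\min}=\min_\theta V(\theta)$. This is a function of the data, with second moment at most $Cn^2$. Define
$$m_F(X)=E_F(\mathcal L\mid X)=nE_F\rho(\varepsilon)-E_F(V_{\min}\mid X),$$
and $m_G(X)$ likewise. By (10) and Cauchy–Schwarz, the two conditional means of $V_{\min}$ differ by $O(n^{-1/2})$ in $L_1$. So (9) gives
$$|m_F(X)-m_G(X)|\ge c\,n^\kappa\sqrt p\tag{12}$$
with probability tending to one.

Put $w=\sqrt p\log^2n$. Under $F$, Lemma 2 gives $|\mathcal L-m_F(X)|\le w$ with probability tending to one.

By Lemma 3, $\mathcal L$ agrees with probability tending to one with the excess restricted to the ball $\|\theta-\theta^*\|\le r\log n$. For fixed errors, the restricted excess is a $(\sqrt p\log n)$-Lipschitz function of $X$. So, with probability tending to one, it lies within $w$ of a function of the errors alone.

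The design and the errors are independent. Fubini's theorem therefore yields a constant $c_F$ with $P\{|m_F(X)-c_F|\le2w\}\to1$. Hence $\Pi_F$ puts mass tending to one on $[c_F-3w,c_F+3w]$. The same holds for $G$. By (12), $|c_F-c_G|/w\to\infty$.

A consistent critical value would lie within $3w$ of $c_F$ under $P_F$, and within $3w$ of $c_G$ under $P_G$, with probabilities tending to one. This contradicts (10). ∎
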